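\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf\Large Optimal Individualized Decision Rules with Conditional Demographic Parity Segregate in the Long Run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional demographic parity (CDP) asks an individualized decision rule to treat protected groups at equal rates within each level of a legitimate feature, such as a credit grade. When the rule is applied repeatedly, its decisions move that feature. We show that, if the feature moves slowly, the optimal CDP rule sorts the groups into different levels and then reproduces the unconstrained, discriminatory decisions. It satisfies CDP exactly at every stage, and it segregates even when the feature would otherwise be independent of the sensitive attribute. Let $\kappa$ measure the influence of one decision on the feature, and let $\lambda$ be the spectral gap of its dynamics. For features that behave like a diffusive score, we prove under regularity conditions that the value lost to CDP is of order $\min(1,\lambda/\kappa^2)$. When $\kappa^2/\lambda$ is small, the single-stage optimal rule remains nearly optimal, and in a natural class of models exactly optimal. For $N$ ordered grades the loss is asymptotic to $\Lambda/N^2$. The constant $\Lambda$ solves a spectral partition problem and does not depend on the fairness tolerance, and every asymptotically optimal rule separates the groups at a single cutoff.
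\end{abstract}

\noindent{\it Keywords:} Individualized decision rules; Conditional demographic parity; Long-term fairness; Segregation; Spectral gap.

\section{Introduction}

An individualized decision rule (IDR) assigns a treatment according to a person's characteristics. Optimal rules can be learned by modeling outcomes \citep{qian} or by maximizing the value directly \citep{zhao}. In lending, welfare programs and mobile health, the same person receives many decisions, and the goal becomes the cumulative or long-run outcome \citep{murphy,liao}.

A rule that maximizes value may treat protected groups very differently, for instance when the recorded outcomes are biased. Demographic parity (DP) forbids any difference in treatment rates, and it has been brought to policy learning by \citet{kim} and \citet{frauen}. Conditional demographic parity (CDP) permits the differences that a legitimate feature explains \citep{kamiran,corbett}. It has been advocated as the statistical counterpart of European non-discrimination law \citep{wachter}. \citet{cui} derived the optimal CDP-IDR in closed form: it shifts the threshold on the conditional average treatment effect (CATE) separately for each group and each level of the feature. Minimax rates for related classification problems are given by \citet{zeng} and \citet{hou}.

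This theory holds the joint distribution of the sensitive attribute and the legitimate feature fixed. However, the features proposed by \citet{cui}, credit grades and poverty levels, are changed by loans and benefits. CDP restricts nothing at a level that contains only one group. A decision maker who is bound by CDP therefore gains from moving the groups apart, whereas an unconstrained one does not. The question is whether this can be done cheaply, by decisions that individually have little effect on the feature and that satisfy CDP themselves.

That fairness constraints can have adverse delayed effects is known from \citet{coate}, \citet{liu} and \citet{zhang}, who study myopic decision makers. \citet{wen} optimize forward-looking policies under parity between fixed subpopulations. The closest work is that of \citet{deng}, who impose parity at every step, also conditionally on an evolving qualification. They bound the regret of learning the constrained optimum but do not describe that optimum. \citet{jabbari} show that the price of a constraint on the gap between group means can fade over long horizons. In our setting the price fades because the groups are driven apart. Two static observations anticipate the mechanism: parity does not control who is selected within a group \citep{dwork}, and a rule can exploit existing proxies for the sensitive attribute \citep{lipton}. Here the rule creates the proxy.

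We determine how much force CDP retains under repeated use. There are four contributions.
\begin{itemize}
\item[(i)] {\it Segregation by an Exactly Fair Rule:} We give a closed-form CDP-IDR that loses only $O\{(\kappa K)^{-2}\}$ per stage relative to the unconstrained optimum. Here $\kappa$ is the influence of a decision on a legitimate score, and $K$ is the range over which that score wanders (Theorem 1). When $\kappa K$ is large, every nearly optimal CDP-IDR therefore makes the feature reveal the sensitive attribute.
\item[(ii)] {\it A Matching Lower Bound:} The loss is bounded below in terms of the spectral gap $\lambda$ of the feature, even for rules that depend on time and history. For diffusive scores the two bounds give the order $\min(1,\lambda/\kappa^2)$ (Theorem 2 and Corollary 1).
\item[(iii)] {\it Validity of the Single-Stage Rule:} When $\kappa^2/\lambda$ is small, the rule of \citet{cui} is nearly optimal in the long run. In homogeneous models where it moves both groups alike, it is exactly optimal below an explicit threshold (Theorem 2).
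\item[(iv)] {\it Sharp Constant and Shape:} For $N$ ordered grades we find the leading constant of the loss and the limiting distribution of each group over the grades (Theorem 3).
\end{itemize}

Some of the tools have precedents in other fields. The link between the entropy cost of steering a Markov chain and its Dirichlet form is due to \citet{donsker}. An inverse-square cost of confining a random walk appears in \citet{berry}. Spectral partitions arise as limits of strong competition \citep{conti,caffarelli}, including mean field games of segregation \citep{achdou,cirant}. Those models assume that the populations repel each other. In ours the repulsion is produced by the fairness constraint.

Section 2 sets up the model, and Section 3 describes the segregating rule and the limiting problem. Section 4 states the theorems, Section 5 applies them to a model of biased evaluation, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

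\section{Preliminaries}

\subsection{Repeated Individualized Decision Rules}

Let $S\in\{0,1\}$ be a sensitive attribute, with $p_s=P(S=s)>0$. At stage $t=1,2,\ldots$ an individual has covariates $\X_t$ and a legitimate feature $L_t$ in a finite set $\mathcal L$, whose elements we call strata. The individual receives a treatment $A_t\in\{1,-1\}$ and has an integrable outcome $R_t$. Write $\Z_t=(\X_t,S,L_t)$. Given everything observed earlier, we assume that (i) the law of $\X_t$ depends only on $(S,L_t)$, and (ii) the law of $(R_t,L_{t+1})$ depends only on $(\Z_t,A_t)$. Neither law depends on $t$. Let $q(l'\mid\z,a)$ be the transition probability of the feature, and let $E_{sl}$ denote expectation given $S=s$ and $L=l$.

An IDR is a function $f(\z)\in[0,1]$ giving the probability of $A=1$, and it is used at every stage. A \emph{regime} may also depend on time and on the whole history. At stage $t$ it acts as the IDR $f_t(\z)=P(A_t=1\mid\Z_t=\z)$. The long-run value is $\mathcal V=\limsup_T T^{-1}\sum_{t\le T}E(R_t)$.

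As is standard for average rewards \citep[Chapter 8]{puterman}, we assume that there are numbers $v_s$ and $h_s(l)$ solving
\[
v_s+h_s(l)=E_{sl}\max_a W(\Z,a),\qquad W(\z,a)=E\{R_t+h_s(L_{t+1})\mid \Z_t=\z,A_t=a\}.
\]
The long-run CATE is $\delta(\z)=W(\z,1)-W(\z,-1)$. It is the ordinary CATE when the feature affects neither covariates nor outcomes. Put $f^*=I(\delta>0)$, and define the treatment rate, distance and loss in a stratum by
\[
r_{sl}(f)=E_{sl}f,\qquad \|f-g\|_{sl}=E_{sl}|f-g|,\qquad c_{sl}(f)=E_{sl}\{\delta\,(f^*-f)\}\ge0 .
\]
Write $r^*_{sl}=r_{sl}(f^*)$. The loss of a regime at stage $t$ is $c_t=\sum_{s,l}P(S=s,L_t=l)\,c_{sl}(f_t)$. Since $E\{R_t+h_S(L_{t+1})\}=E\{v_S+h_S(L_t)\}-c_t$, summing over $t$ shows that $f^*$ is the unconstrained optimum and that
\[
\mathcal V(f^*)-\mathcal V=\liminf_{T\to\infty}\frac1T\sum_{t\le T}c_t .
\]
We call this quantity the long-run loss. Let $Q_s$ be the transition matrix of the feature in group $s$ under $f^*$. We assume that it is irreducible and denote its stationary law by $\mu_s$.

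\subsection{Fairness in Repeated Decisions}

\begin{definition}
($\epsilon$-CDP). An IDR $f$ is an $\epsilon$-CDP-IDR if $|r_{1l}(f)-r_{0l}(f)|\le\epsilon$ for all $l\in\mathcal L$. A regime is $\epsilon$-CDP if every $f_t$ has a version with this property. We omit $\epsilon$ when it is zero.
\end{definition}

This is the criterion of \citet{cui}. By assumption (i), a CDP-IDR makes $A_t$ independent of $S$ given $L_t$ at every stage, whatever the initial population.

\begin{definition}
(Price of parity). The price $\Pi_\epsilon$ is the infimum of the long-run loss over $\epsilon$-CDP-IDRs. The static price $\Pi^{\rm st}_\epsilon$ is the infimum, over the same rules, of the static loss $c^{\rm st}(f)=\sum_{s,l}p_s\mu_s(l)c_{sl}(f)$.
\end{definition}

The static price belongs to the single-stage problem, in which the population is frozen at $(\mu_0,\mu_1)$. The next example illustrates what freezing leaves out.

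\begin{example}
Let $p_0=p_1=1/2$ and $\mathcal L=\{1,\ldots,N\}$. At each stage, draw $X^{(1)}\sim\mathcal N(0,1)$ and an independent random sign $X^{(2)}$. An evaluator understates the benefit of treatment for group 1, so that
\[
R=(X^{(1)}-S)A/2+\varepsilon,
\]
where $\varepsilon$ is centered noise. The grade rises by one with probability $1/2+\kappa X^{(2)}A/4$, where $0<\kappa\le1$, and otherwise falls by one. A move out of $\mathcal L$ is cancelled. The initial grade is uniform and independent of $S$.
\end{example}

Here $\delta=X^{(1)}-S$, and $f^*$ treats 50\% of group 0 and 16\% of group 1. The groups have the same covariates and the same grade dynamics. Under any rule that ignores $X^{(2)}$, the grade stays independent of $S$, so it appears to be an ideal legitimate feature. The single-stage optimal CDP-IDR is $I(X^{(1)}>1/2)$, which treats 31\% of each group. We will see that, for large $N$, the CDP-IDR with the best long-run value returns to the rates 50\% and 16\%.

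\section{Methodology}

\subsection{A Segregating CDP-IDR}

A \emph{score} is a function $y:\mathcal L\to\mathbb R$ that changes by at most one in each stage, under either treatment. The feature may have any number of other components. Let
\[
\beta(\z)=\sum_{l'}y(l')\{q(l'\mid\z,1)-q(l'\mid\z,-1)\}
\]
be the treatment effect on the score. Let $b_{sl}(f)$ be the expected change of the score in one stage under $f$, so that $b_{sl}(f)-b_{sl}(g)=E_{sl}\{(f-g)\beta\}$. Put $\sigma_s=2s-1$. Given a bound $\kappa$ on $|\beta|$ and two lengths $M<K$, we build a rule in three steps.

\begin{itemize}
\item Step 1: Call $\bar s(l)=I\{y(l)>0\}$ the \emph{host} group of stratum $l$, and call the other group its \emph{guest}. Give both groups the host's optimal rate $r^*_{\bar s(l)l}$ as a quota. Let $f^\circ=I(\delta>\tau_{SL})$ be the threshold rule that fills these quotas, with $\tau_{sl}=0$ for the host.
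\item Step 2: Define the steering profile
\[
\phi(x)=\Big(\frac1{M+x_+}-\frac1K\Big)_+,\qquad x_+=\max(x,0).
\]
\item Step 3: Fill the same quotas using a perturbed ranking:
\begin{equation}\label{rule}
f^{\rm seg}(\Z)=I\Big\{\delta(\Z)+\frac{\sigma_SM}{2\kappa}\,\phi\big(\sigma_Sy(L)\big)\,\beta(\Z)>\omega_{SL}\Big\},
\end{equation}
where $\omega_{sl}$ is chosen so that $r_{sl}(f^{\rm seg})=r^*_{\bar s(l)l}$.
\end{itemize}

This is a CDP-IDR by construction. Compared with the single-stage optimum, it has one extra term. Among individuals near the threshold, that term favors those whom treatment will push toward their own group's side of the score. A change that affects a fraction $\zeta$ of borderline decisions produces a drift of order $\kappa\zeta$ but a loss of order only $\zeta^2$. A slowly moving score accumulates this drift.

\subsection{Trade-off between Steering and Value for Ordered Grades}

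For sharp results we consider \emph{ordered grades}. These have $\mathcal L=\{1,\ldots,N\}$ and $L_{t+1}=L_t+U_t$, where $U_t\in\{-1,0,1\}$ and a move out of $\mathcal L$ is cancelled. Let $a^\pm_{sl}(f)$ be the probability of $U=\pm1$ under $f$, and let $o_{sl}(f)=\log\{a^+_{sl}(f)/a^-_{sl}(f)\}$ be the log odds of promotion. The first-order effect of treatment on these log odds is
\[
\gamma(\z)=\frac{P(U=1\mid\z,1)-P(U=1\mid\z,-1)}{a^+_{sl}(f^*)}-\frac{P(U=-1\mid\z,1)-P(U=-1\mid\z,-1)}{a^-_{sl}(f^*)} .
\]
Let $g_{sl}(\cdot\mid\gamma)$ be the density of $\delta$ given $S=s$, $L=l$ and $\gamma$, and put $J_{sl}=E_{sl}\{\gamma^2g_{sl}(0\mid\gamma)\}$.

Shifting the log odds by a small amount $\psi$ costs about $\psi^2/(2J_{sl})$. The shifts $2\log(w_l/w_{l-1})$ multiply the stationary law by about $w_l^2$. With the grades rescaled to $[0,1]$, this leads to the problem
\begin{equation}\label{var}
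\begin{aligned}
\Lambda=\min_{w_0,w_1}\quad&\sum_{s}2p_s\int_0^1\frac{m_s(x)}{J_s(x)}\,w_s'(x)^2\,dx,\\
\text{subject to}\quad& w_s\in H^1[0,1],\quad w_s\ge0,\quad \int_0^1m_sw_s^2=1,\quad w_0w_1\equiv0 .
\end{aligned}
\end{equation}
Here $m_s$ and $J_s$ are positive continuous functions, which represent the limits of $N\mu_s(l)$ and $J_{sl}$. All that remains of the fairness constraint is the requirement that the two groups have disjoint supports.

\begin{proposition}
The minimum in \eqref{var} is attained. Every minimizer is Lipschitz and has a cutoff $x^*\in(0,1)$ such that one of $w_0,w_1$ is positive exactly on $[0,x^*)$ and the other exactly on $(x^*,1]$. If $m_s\equiv1$ and $J_s$ is constant, then
\begin{equation}\label{const}
\Lambda=\frac{\pi^2}{2}\Big\{(p_0/J_0)^{1/3}+(p_1/J_1)^{1/3}\Big\}^3 .
\end{equation}
In that case group $s$ occupies an interval of length $x_s\propto(p_s/J_s)^{1/3}$, on which $w_s^2(x)=2x_s^{-1}\sin^2\{\pi(x-x^*)/(2x_s)\}$.
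\end{proposition}

\section{Theoretical Results}

Fix $B\ge1$. Throughout, $C$ denotes a positive constant that depends only on $B$ and may change from line to line. The following conditions are understood to hold for all $s$ and $l$.

\begin{enumerate}
\item[(C1)] Given $S=s$ and $L=l$, the CATE has a density bounded by $B$. Also $E_{sl}|\delta|\le B$ and $0<r^*_{sl}<1$.
\item[(C2)] For some $\kappa>0$ and every $\z=(\boldsymbol x,s,l)$, with the convention $0/0=0$,
\[
\sum_{l'}\frac{\{q(l'\mid\z,1)-q(l'\mid\z,-1)\}^2}{Q_s(l,l')}\le\kappa^2 .
\]
For some $\lambda>0$, the norm of $Q_s$ on the mean-zero functions in $L^2(\mu_s)$ is at most $1-\lambda$.
\item[(C3)] $|r^*_{1l}-r^*_{0l}|\ge\epsilon+1/B$.
\item[(C4)] $\Var_{sl}(\beta)\ge\kappa^2/B$. Given $S=s$, $L=l$ and $\beta$, the CATE has a density lying between $1/B$ and $B$ on $[\tau_{sl}-1,\tau_{sl}+1]$.
\item[(C5)] If $s$ is the host of $l$ and $|y(l)|\le K$, then $\sigma_sb_{sl}(f^\circ)\ge-B/K$. If $s$ is the guest, then $\sigma_sb_{sl}(f^\circ)\ge-\kappa/(8B^2)$.
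\end{enumerate}

Condition (C1) is a margin condition. Condition (C2) defines the two main parameters, and it gives $|\beta|\le\kappa$ by the Cauchy--Schwarz inequality. The number $1-\lambda$ bounds the maximal correlation between $L_t$ and $L_{t+1}$; for a reversible chain, the best $\lambda$ is the absolute spectral gap. Condition (C3) says that $f^*$ is unfair in every stratum. Condition (C4) says that the effect of treatment on the score varies among borderline individuals, although it may be arbitrarily small. Condition (C5) says that the score reverts slowly toward zero, and that guests do not drift quickly away from zero. A random walk, or an autoregression around zero whose standard deviation is of order $K$ steps, behaves in this way.

We first record why a small loss implies segregation. Let $A_t^*=2f^*(\Z_t)-1$ be the unconstrained decision. Let $\mathrm{err}_t=\sum_l\min_sP(S=s,L_t=l)$ be the smallest probability of error in predicting $S$ from $L_t$.

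\begin{proposition}
Under (C1) and (C3), every $\epsilon$-CDP regime satisfies
\[
\mathrm{err}_t\le8B^3c_t,\qquad P(A_t\ne A_t^*)\le2\sqrt{Bc_t}.
\]
\end{proposition}

\begin{theorem}
Suppose that (C1), (C2), (C4) and (C5) hold. Let $M=24B^2/\kappa$. If $K\ge2M$, then for every initial population and every $T$, the CDP-IDR \eqref{rule} satisfies
\[
\sum_{t\le T}c_t\le C\left\{\frac{T}{(\kappa K)^2}+\frac{\log(\kappa K)}{\kappa^2}+\frac{E|y(L_1)|}{\kappa}\right\}.
\]
For every $K$ and every $\epsilon\ge0$, we have $\Pi_\epsilon\le C(\kappa K)^{-2}$.
\end{theorem}

If the score starts near zero and has no mean reversion, we may take $K=\sqrt T$. The total loss over $T$ stages is then $O(\log T)$ for fixed $\kappa$.

Using fewer strata does not rule out this construction. Suppose that $r^*_{sl}=r^*_s$ does not depend on $l$. Under \eqref{rule}, the treatment rate then depends only on whether $y(L)>0$. The rule therefore satisfies CDP for every coarsening of $L$ that records this event, even a binary one.

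The next theorem gives the converse. It does not involve a score.

\begin{theorem}
Suppose that (C1) holds, and let $\theta=B\kappa\sqrt{8/\lambda}$.
\begin{enumerate}
\item[(a)] Under (C2), every $\epsilon$-CDP regime has long-run loss at least $\Pi^{\rm st}_\epsilon/(1+\theta)^2$. If $\theta<1$, every IDR $f$ has long-run loss at most $c^{\rm st}(f)/(1-\theta)^2$.
\item[(b)] Suppose that the law of $\delta$ given $(S,L)$ does not depend on $L$. Let $f^\dagger=I(\delta>\tau^\dagger_S)$ treat both groups at the same rate, with $p_0\tau^\dagger_0+p_1\tau^\dagger_1=0$. Suppose that $f^\dagger$ gives both groups the same irreducible transition matrix, and that (C2) holds with this matrix in place of $Q_s$. If $2\theta|\tau^\dagger_1-\tau^\dagger_0|\le1$, then $f^\dagger$ has the largest long-run value among all CDP regimes.
\end{enumerate}
\end{theorem}

The rule $f^\dagger$ is the closed-form solution of \citet{cui} when $L$ is independent of $S$. Their single-stage analysis thus remains accurate when the influence of one decision is small compared with $\sqrt\lambda$. Together with Theorem 1, this locates the point at which it fails.

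\begin{corollary}
Suppose that (C1)--(C5) hold, that $\lambda\ge1/(BK^2)$, and that $\sum_l\min_sp_s\mu_s(l)\ge1/B$. Then
\[
C^{-1}\min(1,\lambda/\kappa^2)\le\Pi_\epsilon\le C\min(1,\lambda/\kappa^2).
\]
The same bounds hold for the smallest long-run loss of an $\epsilon$-CDP regime. For any $\epsilon$-CDP-IDR with long-run loss at most $\Pi_\epsilon+\xi$, the long-run average of $\mathrm{err}_t$ is at most $C(\lambda/\kappa^2+\xi)$, and that of $P(A_t\ne A_t^*)$ is at most $C(\lambda/\kappa^2+\xi)^{1/2}$.
\end{corollary}

The two added assumptions say that the feature mixes on the diffusive time scale $K^2$, and that the groups overlap under the unconstrained rule. When $\lambda/\kappa^2$ is small, imposing CDP destroys this overlap and leaves almost all decisions unchanged.

For ordered grades we can dispense with the drift condition (C5). We use two other conditions.
\begin{enumerate}
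\item[(C6)] $P(U=\pm1\mid\z,a)\ge1/B$ for all $\z$ and $a$, the density $g_{sl}(\cdot\mid\gamma)$ is $B$-Lipschitz, and $J_{sl}\ge1/B$.
\item[(C7)] For $s'\ne s$, there are rules $f^+$ and $f^-$ with $r_{sl}(f^\pm)=r^*_{s'l}$ such that $o_{sl}(f^+)\ge o_{s'l}(f^*)+1/B$ and $o_{sl}(f^-)\le o_{s'l}(f^*)-1/B$.
\end{enumerate}
Condition (C7) says that, at a given treatment rate, the choice of whom to treat matters more for promotion than group membership does. Suppose, for example, that the groups differ only in their outcomes. If $\gamma$ satisfies the analogue of (C4) at threshold zero, then (C7) follows, with a larger $B$, by applying Lemma 1 below to the other group's optimal rule. Some such heterogeneity is necessary. If the effect of treatment on the law of $U$ does not vary with $\X$, every CDP-IDR gives these two groups the same stationary law, and CDP implies DP in the long run.

\begin{theorem}
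Consider ordered grades satisfying (C1), (C6) and (C7).
\begin{enumerate}
\item[(a)] For every $\epsilon\ge0$, we have $\Pi_\epsilon\le C\Delta^2$, where $\Delta=\max_{s,l}\mu_s(l)$.
\item[(b)] Let $N\to\infty$ with $B$, $p_0$, $p_1$ and $\epsilon$ fixed. Suppose that (C3) holds, and that $N\mu_s(l)-m_s(l/N)\to0$ and $J_{sl}-J_s(l/N)\to0$ uniformly in $l$. Then
\[
N^2\,\Pi_\epsilon\longrightarrow\Lambda .
\]
Moreover, let $\rho_s$ be the stationary laws of any sequence of $\epsilon$-CDP-IDRs with long-run loss $\{1+o(1)\}\Pi_\epsilon$. Every subsequence has a further subsequence along which
\[
\max_{s,l}\big|N\rho_s(l)-m_s(l/N)\,w_s(l/N)^2\big|\to0
\]
for some minimizer $(w_0,w_1)$ of \eqref{var}.
\end{enumerate}
\end{theorem}

By Proposition 1, every asymptotically optimal rule places one group above a cutoff and the other below it. The tolerance $\epsilon$ does not appear in $\Lambda$. To leading order, a policymaker who tightens a binding tolerance all the way to zero changes neither the value nor the set of limiting populations.

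\section{Application}

We return to Example 1, with $N\ge4$ and a fixed $\epsilon<0.34$. The numbers below are evaluations of the formulas, not simulation results.

Under $f^*$ the grade is a simple random walk with uniform stationary law and eigenvalues $\cos(\pi j/N)$, $0\le j<N$. Hence (C2) holds with the $\kappa$ of the example and with $\lambda=1-\cos(\pi/N)\ge4/N^2$. Take $y(l)=l-(N+1)/2$ and $K=N/3$. Then $\beta=\kappa X^{(2)}$, except at the two end grades, where it is half as large. The rule $f^\circ$ has zero drift in the interior and inward drift at the ends. Thus (C1)--(C5) hold with $B$ depending only on $\epsilon$. By Corollary 1, $\Pi_\epsilon$ is of order $\min\{1,(\kappa N)^{-2}\}$, uniformly in $\kappa$ and $N$.

\emph{Few grades.} Theorem 2(b) applies with $B=6/5$ and $\tau^\dagger_0=-\tau^\dagger_1=1/2$. If $\kappa N\le1/4$, the single-stage rule is exactly optimal among all CDP regimes. It treats 31\% of each group, keeps the grade independent of $S$, and has loss $\Pi_0\approx0.043$.

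\emph{Many grades.} Fix $\kappa$. We have $\gamma=2\kappa X^{(2)}$ and $J_{sl}=4\kappa^2\varphi(s)$, where $\varphi$ is the standard normal density. Condition (C7) holds because each quota can be filled entirely from individuals with $X^{(2)}=1$, or entirely from those with $X^{(2)}=-1$. Theorem 3 and \eqref{const} give
\[
(\kappa N)^2\,\Pi_\epsilon\longrightarrow\frac{\pi^2}{16}\big\{\varphi(0)^{-1/3}+\varphi(1)^{-1/3}\big\}^3\approx16.05 .
\]
In the limit, group 0 occupies 46\% of the grades at one end and group 1 occupies the other 54\%. By Proposition 2, the overall treatment rates tend to 50\% and 16\%. With $\epsilon=0$, an audit of CDP would find no disparity at any stage. It would attribute the entire gap to differences in grade that the rule itself created.

\section{Discussion}

CDP constrains a decision maker only where the groups overlap, and under repeated decisions the overlap is under the decision maker's control. For diffusive features, the ratio $\kappa^2/\lambda$ determines whether the overlap survives. No intent to discriminate is needed, because Corollary 1 applies to the output of any method that nearly maximizes long-run value subject to CDP. Proposition 2 suggests a safeguard: an audit should also track how well the legitimate feature predicts the sensitive attribute. While $\mathrm{err}_t$ stays bounded away from zero, a CDP rule cannot approach the unconstrained value.

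The effect needs many decisions per person. In Example 1, the asymptotic loss falls below the static price at $\kappa N\approx19$. We have also assumed that $(S,L_t)$ carries all persistent information, and we have studied population optima without estimation error.

Three questions remain open. The first is whether $\Lambda$ remains the sharp constant for time-varying regimes, for which we have established only the order. The second is the exact value of $\kappa^2/\lambda$ at which the single-stage rule stops being optimal. The third is the sharp constant for several scores or more than two groups, where we expect higher-dimensional spectral partitions to appear.

\appendix
\section*{Supplementary Material}

\section{Proofs of Propositions 1 and 2}

\begin{proof}[Proof of Proposition 1]
A minimizing sequence is bounded in $H^1$, so a subsequence converges weakly and uniformly. The constraints pass to the limit and the objective is weakly lower semicontinuous. Hence a minimizer $(w_0,w_1)$ exists.

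Let $\mathcal R_s(w)=\int 2m_sJ_s^{-1}w'^2\big/\int m_sw^2$. The number $\mathcal R_s(w_s)$ is a weighted average of the quotients of the restrictions of $w_s$ to the components of $\{w_s>0\}$. So the restriction $\tilde w_s$ to some component satisfies $\mathcal R_s(\tilde w_s)\le\mathcal R_s(w_s)$. The two chosen components are disjoint intervals, and some $x^*\in(0,1)$ separates them.

By minimality, $\tilde w_s$ minimizes $\mathcal R_s$ among functions supported on its side of $x^*$. This is a regular Sturm--Liouville problem, with a Dirichlet condition at $x^*$ and a Neumann condition at the other end. Its minimizer is unique up to scale, is continuously differentiable on that side, and vanishes there only at $x^*$ \citep{zettl}. The two components therefore cover $[0,1]\setminus\{x^*\}$, and $w_s=\tilde w_s$.

With constant coefficients and a side of length $x_s$, the minimizer is the stated sine, and $\mathcal R_s=\pi^2/(2J_sx_s^2)$. Minimizing $\sum_sp_s\mathcal R_s$ subject to $x_0+x_1=1$ gives \eqref{const}.
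\end{proof}

We use the following consequence of (C1) repeatedly. Let $f^\tau=I(\delta>\tau)$, let $f$ be any rule, and put $d=\|f-f^\tau\|_{sl}$. Then
\begin{equation}\label{margin}
E_{sl}\{(\delta-\tau)(f^\tau-f)\}=E_{sl}\{|\delta-\tau|\,|f-f^\tau|\}\ge\int_0^\infty(d-2Bx)_+\,dx=\frac{d^2}{4B}.
\end{equation}
In particular, $\|f-f^*\|_{sl}^2/(4B)\le c_{sl}(f)\le B$.

\begin{proof}[Proof of Proposition 2]
For an $\epsilon$-CDP-IDR $f$, (C3) gives $\|f-f^*\|_{0l}+\|f-f^*\|_{1l}\ge1/B$. By \eqref{margin},
\begin{equation}\label{overlap}
c_{0l}(f)+c_{1l}(f)\ge1/(8B^3).
\end{equation}
Apply this to $f_t$, multiply by $\min_sP(S=s,L_t=l)$, and sum over $l$. This proves the first bound. The second follows from \eqref{margin} and Jensen's inequality.
\end{proof}

\section{Proof of Theorem 1}

\begin{lemma}
Fix $(s,l)$, and suppose that $|\beta|\le\kappa$ and (C4) holds. For $|\zeta|\le1/2$, there is an $\omega$ such that $f=I(\delta+\zeta\beta/\kappa>\omega)$ has the same rate as $f^\circ$, and
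\[
\operatorname{sign}(\zeta)\,E_{sl}\{(f-f^\circ)\beta\}\ge\kappa|\zeta|/B^2 .
\]
If $\tau_{sl}=0$, then also $c_{sl}(f)\le2B\zeta^2$.
\end{lemma}

\begin{proof}
For $a\in[-1,1]$, let $\beta_a=\beta/\kappa-a$ and $f=I(\delta+\zeta\beta_a>\tau_{sl})$. The rate of $f$ is continuous in $a$, and its values at $a=\pm1$ lie on opposite sides of $r_{sl}(f^\circ)$. Choose $a$ so that the two rates agree. Then $E_{sl}\{(f-f^\circ)\beta\}=\kappa E_{sl}\{(f-f^\circ)\beta_a\}$.

Given $\beta$, the difference $f-f^\circ$ equals the sign of $\zeta\beta_a$ when $\delta$ lies in an interval of length $|\zeta\beta_a|\le1$ adjacent to $\tau_{sl}$. It is zero otherwise. Hence
\[
\operatorname{sign}(\zeta)E_{sl}\{(f-f^\circ)\beta_a\}\ge|\zeta|E_{sl}(\beta_a^2)/B\ge|\zeta|/B^2 .
\]
If $\tau_{sl}=0$, the loss is at most $BE_{sl}(\zeta^2\beta_a^2)/2\le2B\zeta^2$.
\end{proof}

Assume that $K\ge2M$. Since $|\beta|\le2$, (C4) gives $\kappa^2\le4B$, and so $M\ge2$. Fix a group $s$, and put $Y_t=\sigma_sy(L_t)$. Apply Lemma 1 with $\zeta=\sigma_sM\phi(Y_t)/2$. It shows that \eqref{rule} is well defined, and that it raises the drift of $Y_t$ by at least $12\phi(Y_t)$ compared with $f^\circ$.

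A guest has $Y_t\le0$, so $\phi(Y_t)\ge1/(2M)$ and $6\phi(Y_t)\ge\kappa/(8B^2)$. A host with $\phi(Y_t)>0$ has $|y(L_t)|\le K$. In both cases (C5) gives
\begin{equation}\label{drift}
E(Y_{t+1}-Y_t\mid S=s,L_t)\ge6\phi(Y_t)-B/K\qquad\text{whenever }\phi(Y_t)>0 .
\end{equation}
The loss of a host is at most $BM^2\phi(Y_t)^2/2$ by Lemma 1, and the loss of a guest is at most $B$. So in both cases
\begin{equation}\label{localloss}
c_{sL_t}(f^{\rm seg})\le4BM^2\phi(Y_t)^2 .
\end{equation}

Let $V(x)=\int_x^\infty\phi$. Then $0\le V(x)\le\log(K/M)+|x|/M$. For almost every $x'$ with $|x'-x|\le1$,
\[
|\phi'(x')|\le4(M+x_+)^{-2}\le8\phi(x)^2+8K^{-2}.
\]
Taylor's formula therefore gives $V(x+h)-V(x)\le-\phi(x)h+4\phi(x)^2+4K^{-2}$ for $|h|\le1$. Combining this with \eqref{drift},
\[
E\{V(Y_{t+1})-V(Y_t)\mid S=s,L_t\}\le-2\phi(Y_t)^2+\frac{B\phi(Y_t)}{K}+\frac4{K^2}\le-\phi(Y_t)^2+\frac{5B^2}{K^2}.
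\]
Sum over $t$, average over $s$, and use \eqref{localloss}. This gives
\[
\sum_{t\le T}c_t\le4BM^2\left\{\frac{5B^2T}{K^2}+\log\frac KM+\frac{E|y(L_1)|}{M}\right\},
\]
which is the stated bound. Letting $T\to\infty$ bounds $\Pi_\epsilon$. If $K<2M$, then $\Pi_\epsilon\le B\le C(\kappa K)^{-2}$. \qed

\section{Proofs of Theorem 2 and Corollary 1}

Let $\bar f$ be an IDR whose transition matrices are irreducible and satisfy (C2). In this section $Q_s$ and $\mu_s$ refer to $\bar f$. For a regime, put $u_{st}(l)=\{P(L_t=l\mid S=s)/\mu_s(l)\}^{1/2}$ and
\[
H_t^2=\sum_{s,l}p_s\mu_s(l)\{u_{st}(l)-1\}^2,\qquad
D_t^2=\sum_{s,l}p_s\mu_s(l)u_{st}(l)^2\,\|f_t-\bar f\|_{sl}^2 .
\]

\begin{lemma}
As $T\to\infty$, $\sum_{t\le T}H_t^2\le2\kappa^2\lambda^{-1}\sum_{t\le T}D_t^2+O(1)$.
\end{lemma}

\begin{proof}
Fix $s$ and omit it from the notation. The law of $L_{t+1}$ given $L_t=l$ is
\[
\tilde Q_t(l,\cdot)=Q(l,\cdot)+E_{l}\big[(f_t-\bar f)\{q(\cdot\mid\Z,1)-q(\cdot\mid\Z,-1)\}\big].
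\]
Its Kullback--Leibler divergence from $Q(l,\cdot)$ is at most its chi-square divergence. By (C2) and Minkowski's inequality, this is at most $\kappa^2\|f_t-\bar f\|_l^2$. Let $\mathrm{KL}_t$ be the average of the divergence over $L_t$. Let $\mathrm{Ent}_t=E\log u_t(L_t)^2$, which lies between $0$ and $\max_l\log\{1/\mu(l)\}$.

Write $\Gamma$ for the joint law of $(L_t,L_{t+1})$. By Jensen's inequality,
\[
\mathrm{KL}_t+\frac{\mathrm{Ent}_t-\mathrm{Ent}_{t+1}}2
=\sum_{l,l'}\Gamma(l,l')\log\frac{\Gamma(l,l')}{\mu(l)Q(l,l')u_t(l)u_{t+1}(l')}
\ge-\log\langle u_t,Qu_{t+1}\rangle_\mu .
\]
Let $\bar u_t$ and $\nu_t$ be the mean and standard deviation of $u_t$ under $\mu$, so that $\bar u_t^2+\nu_t^2=1$. By (C2),
\[
\langle u_t,Qu_{t+1}\rangle_\mu\le\bar u_t\bar u_{t+1}+(1-\lambda)\nu_t\nu_{t+1}\le1-\frac\lambda2(\nu_t^2+\nu_{t+1}^2).
\]
Summing over $t$ gives $\lambda\sum_{t\le T}\nu_t^2\le\sum_{t\le T}\mathrm{KL}_t+O(1)$. Finally, $\sum_l\mu(l)\{u_t(l)-1\}^2=2(1-\bar u_t)\le2\nu_t^2$. Averaging over $s$ completes the proof.
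\end{proof}

\begin{proof}[Proof of Theorem 2(a)]
Take $\bar f=f^*$, so that $D_t^2\le4Bc_t$ by \eqref{margin}. Apply Minkowski's inequality to the functions $1$ and $u_{st}(l)$, with weights $p_s\mu_s(l)c_{sl}(f_t)$ on the triples $(t,s,l)$. Since $c_{sl}\le B$, Lemma 2 gives
\[
\left|\Big\{\sum_{t\le T}c^{\rm st}(f_t)\Big\}^{1/2}-\Big(\sum_{t\le T}c_t\Big)^{1/2}\right|
\le\Big(B\sum_{t\le T}H_t^2\Big)^{1/2}\le\theta\Big(\sum_{t\le T}c_t\Big)^{1/2}+O(1).
\]
Divide by $\sqrt T$ and let $T\to\infty$. The first claim follows from $c^{\rm st}(f_t)\ge\Pi_\epsilon^{\rm st}$, and the second from taking $f_t=f$.
\end{proof}

\begin{proof}[Proof of Theorem 2(b)]
Take $\bar f=f^\dagger$, with common rate $r^\dagger$ and common stationary law $\mu$. Its loss $c_{sl}(f^\dagger)$ does not depend on $l$, so its stage loss is the same number $c^\dagger$ in every population.

Consider a CDP regime at stage $t$. Let $r_l$ be its common rate in stratum $l$, and let $d_s(l)=\|f_t-f^\dagger\|_{sl}\ge|r_l-r^\dagger|$. By \eqref{margin},
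\[
c_{sl}(f_t)-c_{sl}(f^\dagger)\ge d_s(l)^2/(4B)+\tau^\dagger_s(r^\dagger-r_l).
\]
Put $\tau=\tau_1^\dagger-\tau_0^\dagger$, so that $p_1\tau^\dagger_1=-p_0\tau^\dagger_0=p_0p_1\tau$. Multiplying by $p_s\mu(l)u_{st}(l)^2$ and summing gives
\[
c_t-c^\dagger\ge\frac{D_t^2}{4B}-p_0p_1|\tau|\sum_l\mu\,(u_{0t}d_0+u_{1t}d_1)\,|u_{1t}-u_{0t}|\ge\frac{D_t^2}{4B}-|\tau|D_tH_t .
\]
The last step uses the Cauchy--Schwarz inequality, together with $p_0p_1(x_0+x_1)^2\le p_0x_0^2+p_1x_1^2$ for each factor. By Lemma 2,
\[
\sum_{t\le T}D_tH_t\le\frac{\theta}{2B}\sum_{t\le T}D_t^2+O(\sqrt T).
\]
If $2\theta|\tau|\le1$, it follows that $\sum_{t\le T}c_t\ge Tc^\dagger-O(\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
The upper bound follows from Theorem 1, $K^{-2}\le B\lambda$ and $\Pi_\epsilon\le B$. By \eqref{overlap}, $\Pi^{\rm st}_\epsilon\ge1/(8B^4)$, so Theorem 2(a) gives the lower bound for all regimes. The remaining claims follow by averaging Proposition 2 over $t$.
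\end{proof}

\section{Proof of Theorem 3}

We first find the cost of shifting the log odds at one grade. Write $\psi_{sl}(f)=o_{sl}(f)-o_{sl}(f^*)$. In the next lemma the indices $s,l$ are omitted.

\begin{lemma}
Assume (C1) and (C6).
\begin{enumerate}
\item[(i)] Every rule satisfies $\psi(f)^2/(2J)\le c(f)\{1+Cc(f)^{1/2}\}$. In particular, $\psi(f)^2\le Cc(f)$.
\item[(ii)] For every $x$ with $|x|\le1/C$, some rule has $\psi(f)=x$ and $c(f)\le(1+C|x|)x^2/(2J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\gamma|\le2B$. Also $J\le C$, because a $B$-Lipschitz density is bounded by $\sqrt B$. Let
\[
e(f)=E\{(f-f^*)\gamma\}=\frac{a^+(f)}{a^+(f^*)}-\frac{a^-(f)}{a^-(f^*)} .
\]
Both ratios lie in $[1/B,B]$, and by \eqref{margin} they are within $Cc(f)^{1/2}$ of one. Hence $|e(f)|\le Cc(f)^{1/2}$. The mean value theorem for the logarithm gives $\psi(f)=e(f)[1+O\{c(f)^{1/2}\}]$.

Let $f_\zeta=I(\delta+\zeta\gamma>0)$. Since $g(\cdot\mid\gamma)$ is Lipschitz,
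\begin{align*}
e(f_\zeta)&=E\Big\{\gamma\int_{-\zeta\gamma}^0g(x\mid\gamma)\,dx\Big\}=J\zeta+O(\zeta^2),\\
c(f_\zeta)&=E\int_{-\zeta\gamma}^0(-x)\,g(x\mid\gamma)\,dx=J\zeta^2/2+O(|\zeta|^3).
\end{align*}
The rule $f_\zeta$ maximizes $\zeta e(f)-c(f)=E\{(f-f^*)(\delta+\zeta\gamma)\}$. So every $f$ satisfies $c(f)\ge\zeta e(f)-J\zeta^2/2-C|\zeta|^3$, and taking $\zeta=e(f)/J$ proves (i). Part (ii) follows from the intermediate value theorem, because $\psi(f_\zeta)=J\zeta+O(\zeta^2)$ is continuous in $\zeta$.
\end{proof}

Next we describe the stationary laws. Under any IDR $f$, the grade in group $s$ is an irreducible birth--death chain. For a stationary measure $\rho_s$, define the flows $F_{s,0},\ldots,F_{s,N}$ by
\[
F_{s,l}=\rho_s(l)a^+_{sl}(f),\qquad F_{s,l-1}=\rho_s(l)a^-_{sl}(f),\qquad 1\le l\le N .
\]
Detailed balance makes the two definitions consistent, and $F_{s,l}/F_{s,l-1}=\exp\{o_{sl}(f)\}$. Let $F^*_{s,l}\le\Delta$ be the flows of $\mu_s$ under $f^*$, and put $w_{s,l}=(F_{s,l}/F^*_{s,l})^{1/2}$. Then $\psi_{sl}=2\log(w_{s,l}/w_{s,l-1})$, and
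\begin{equation}\label{identity}
\rho_s(l)=\vartheta_{sl}\,\mu_s(l)\,w_{s,l}^2,\qquad
\rho_s(l)\,\psi_{sl}^2=4\vartheta'_{sl}\,\mu_s(l)\,(w_{s,l}-w_{s,l-1})^2,
\end{equation}
where
\[
\vartheta_{sl}=\frac{a^+_{sl}(f^*)}{a^+_{sl}(f)},\qquad
\vartheta'_{sl}=\vartheta_{sl}\Big(\frac{\psi_{sl}/2}{1-e^{-\psi_{sl}/2}}\Big)^2 .
\]
By (C6), \eqref{margin} and Lemma 3(i), both factors lie in $[1/C,C]$ and are within $Cc_{sl}(f)^{1/2}$ of one.

\begin{lemma}
Assume (C1), (C6) and (C7). Let $1\le k<N$, $\mathcal H_0=\{1,\ldots,k\}$ and $\mathcal H_1=\{k+1,\ldots,N\}$. Let $w_{0,0},\ldots,w_{0,k}$ and $w_{1,k},\ldots,w_{1,N}$ be any positive numbers with $|\log(w_{s,l}/w_{s,l-1})|\le\eta\le1/C$ for $l\in\mathcal H_s$. Then there is a CDP-IDR whose long-run loss in each group $s$ is at most
\[
(1+C\eta)\,\frac{\sum_{l\in\mathcal H_s}2\mu_s(l)(w_{s,l}-w_{s,l-1})^2/J_{sl}+C\Delta\,w_{s,k}^2F^*_{s,k}/F^*_{1-s,k}}{\sum_{l\in\mathcal H_s}\mu_s(l)\,w_{s,l}^2}.
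\]
\end{lemma}

\begin{proof}
At $l\in\mathcal H_s$, give group $s$ the rule of Lemma 3(ii) with $x=2\log(w_{s,l}/w_{s,l-1})$. Its loss is at most $C\eta^2$, so by \eqref{margin} its rate is within $C\eta$ of $r^*_{sl}$.

Give the guests the rules of (C7), using $f^+$ for group 1 and $f^-$ for group 0. Mix each guest rule with treating everyone or no one, so that its rate equals the host's new rate. This moves the rule by at most $C\eta$ in $\|\cdot\|_{sl}$, and $o_{sl}$ is $2B$-Lipschitz in that distance. For small $\eta$, the inequalities in (C7) therefore still hold with $1/(2B)$ in place of $1/B$. The result is a CDP-IDR.

Scale the stationary measure of group $s$ so that $F_{s,k}=F^*_{s,k}w_{s,k}^2$. Then \eqref{identity} holds on $\mathcal H_s$ with the prescribed numbers $w_{s,l}$. The mass of $\mathcal H_s$ is at least $1-C\eta$ times the denominator in the lemma. By Lemma 3(ii), the loss incurred there is at most $1+C\eta$ times the first term of the numerator.

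For group 1 and $l\le k$, we have $F_{1,l}/F_{1,l-1}\ge e^{1/(2B)}F^*_{0,l}/F^*_{0,l-1}$. Hence
\[
\rho_1(l)\le BF_{1,l}\le B\,e^{-(k-l)/(2B)}\,F^*_{0,l}\,\frac{F_{1,k}}{F^*_{0,k}} .
\]
Summing over $l\le k$, with $F^*_{0,l}\le\Delta$ and $c_{1l}\le B$, gives the second term of the numerator. The same argument applies to group 0 on $\mathcal H_1$.
\end{proof}

\begin{proof}[Proof of Theorem 3(a)]
Since $\Pi_\epsilon\le B$, we may assume that $\Delta\le1/4$. Let $G_s$ be the distribution function of $\mu_s$, and let $k_s=\min\{l:G_s(l)\ge1/2\}$. The conditions are symmetric in the groups, so we may assume that $k_0\le k_1$.

Let $k$ maximize $\Psi(l)=G_0(l)\{1-G_1(l)\}$ over $0\le l\le N$. Then $\Psi(k)\ge\Psi(k_0)\ge1/8$. Thus $1\le k<N$, and both factors of $\Psi(k)$ are at least $1/8$. The inequalities $\Psi(k)\ge\Psi(k\pm1)$ give
\[
\mu_0(k+1)\{1-G_1(k)\}\le\mu_1(k+1),\qquad \mu_1(k)\,G_0(k)\le\mu_0(k).
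\]
By (C6), the flows $F^*_{0,k}$ and $F^*_{1,k}$ are therefore within a factor $8B$ of each other.

Apply Lemma 4 with a small constant $\eta$ and $w_{s,l}=|G_s(l)-G_s(k)|+\Delta/\eta$. The increments of $w_{s,l}$ are at most $\Delta$, so the numerator is at most $C\Delta^2$. The denominator is at least $\int_0^{1/8}x^2\,dx$.
\end{proof}

\begin{proof}[Proof of Theorem 3(b)]
In this proof, constants may also depend on $p_s$, $m_s$ and $J_s$.

\emph{Upper bound.} Take a minimizer of \eqref{var} with cutoff $x^*$. By symmetry, assume that group 0 lies on the left. Apply Lemma 4 with $k=\lfloor Nx^*\rfloor$ and $w_{s,l}=w_s(l/N)+N^{-2/3}$. Since $w_s$ is Lipschitz, we have $\eta=O(N^{-1/3})$ and $w_{s,k}=O(N^{-2/3})$.

The flows $F^*_{s,k}$ and $\Delta$ are all of order $1/N$, so the second term of the numerator is $O(N^{-7/3})$. The denominator tends to one. Finally,
\[
(w_{s,l}-w_{s,l-1})^2\le N^{-1}\int_{(l-1)/N}^{l/N}w_s'^2 .
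\]
Therefore $\limsup N^2\Pi_\epsilon\le\Lambda$.

\emph{Lower bound.} Take any sequence of $\epsilon$-CDP-IDRs with long-run loss $O(N^{-2})$, and let $\rho_s$ be their stationary laws. Let $w_s^N$ be the piecewise linear function with values $(F_{s,l}/F^*_{s,l})^{1/2}$ at the points $l/N$. By \eqref{identity} and Lemma 3(i),
\[
\int_0^1\{(w_s^N)'\}^2\le CN^2\sum_l\rho_s(l)c_{sl}=O(1).
\]
Since $\rho_s$ has mass one, \eqref{identity} also gives $\min w_s^N=O(1)$. Along a subsequence, $w_s^N$ therefore converges to some $w_s\ge0$, uniformly and weakly in $H^1$.

Fix $\alpha>0$, and consider the grades $l$ for which $[(l-1)/N,l/N]$ meets $\{w_s>\alpha\}$. For large $N$ they satisfy $\rho_s(l)\ge\alpha^2/(CN)$, and so $c_{sl}=O(1/N)$ uniformly on them. Thus $\vartheta_{sl}$ and $\vartheta'_{sl}$ tend to one uniformly on these grades. On all other grades, $N\rho_s(l)\le C\alpha^2$ for large $N$. Since $\alpha$ is arbitrary,
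\begin{equation}\label{profile}
\max_l\big|N\rho_s(l)-m_s(l/N)w_s(l/N)^2\big|\to0 .\end{equation}
This gives $\int m_sw_s^2=1$. By \eqref{overlap}, $\sum_l\min_sp_s\rho_s(l)\to0$, and so $w_0w_1\equiv0$. Hence $(w_0,w_1)$ is feasible for \eqref{var}.

Now apply Lemma 3(i) and \eqref{identity} on the first set of grades. They give
\[
N^2\sum_l\rho_s(l)c_{sl}\ge\{1-o(1)\}\int_{\{w_s>\alpha\}}\frac{2m_s}{J_s}\{(w_s^N)'\}^2 .
\]
Use weak lower semicontinuity and then let $\alpha\downarrow0$, recalling that $w_s'=0$ almost everywhere on $\{w_s=0\}$. We obtain
\[
\liminf N^2\sum_{s,l}p_s\rho_s(l)c_{sl}\ge\sum_s2p_s\int_0^1\frac{m_s}{J_s}w_s'^2\ge\Lambda .
\]
The argument applies to every subsequence, so $N^2\Pi_\epsilon\to\Lambda$. If the losses are $\{1+o(1)\}\Pi_\epsilon$, both inequalities in the last display are equalities. Then $(w_0,w_1)$ is a minimizer, and \eqref{profile} is the remaining assertion.
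\end{proof}

\end{document}
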